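# FFT-Based Preconditioners for Toeplitz-Block Least Squares Problems with Vanishing Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a column of $mn$-by-$mn$ block-Toeplitz matrices with Toeplitz blocks, generated by a continuous vector function $F$. Chan, Nagy and Plemmons proved that their Level-2 circulant preconditioner leaves only $O(m)+O(n)$ singular values away from one, provided that the Fourier coefficients of $F$ are absolutely summable and one component of $F$ has no zeros. We obtain the same bound when all components may vanish together. It suffices that $F$ be of class $C^s$, $s>1$, near its zeros, and that the set $\{|F|\le t\}$ have measure $O(t)$. The smoothness cannot be lowered to Lipschitz continuity. For $m=n$ and $F\in C^s$, $s>1$, the measure condition is also necessary, under a nondegeneracy assumption at the zeros.

For a modified preconditioner of the same cost, we bound the number of outliers by a multiple of $(m+n)\int|F|^{-1/s}$ whenever $F\in C^s$, $s>0$. This gives $O(m+n)$ outliers for every real-analytic $F\not\equiv0$, whatever its zero set. No choice of circulant preconditioner allows a smaller exponent than $1/s$. Both upper bounds extend to any number of levels and are uniform in the parameter of Tikhonov regularization by the identity.

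**Key Words.** Least squares, Toeplitz-block matrix, circulant preconditioner, clustered singular values, Hankel operator, regularization.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05, 47B35.

## 1 Introduction

This paper concerns circulant preconditioners for the least squares problem

$$\min\|b-Tx\|_2,\qquad T=\begin{bmatrix}T^{(1)}\\ \vdots\\ T^{(k)}\end{bmatrix},\tag{1}$$

where each $T^{(i)}$ is an $m$-by-$m$ block-Toeplitz matrix with Toeplitz blocks of order $n$. Such problems arise in 2-D deconvolution. Let $f^{(i)}$ be the generating function of $T^{(i)}$, and put

$$F=(f^{(1)},\dots,f^{(k)})^T,\qquad |F|^2=\sum_{i=1}^k|f^{(i)}|^2.$$

A preconditioner $C$ for the conjugate gradient method is chosen so that most singular values of $TC^{-1}$ are near one. For $0<\epsilon<1$, we write $\mathcal N_\epsilon(TC^{-1})$ for the number of singular values outside $(1-\epsilon,1+\epsilon)$, and call these the *outliers*.

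Chan, Nagy and Plemmons [2] built two preconditioners for (1) from the circulant approximation of T. Chan [7]. Their main result [2, Theorem 2] says that the Level-2 preconditioner leaves $O(m)+O(n)$ outliers. It assumes that the generating sequences are absolutely summable and that some $f^{(i)}$ has no zeros. If some $f^{(i)}$ is positive, their Level-1 preconditioner leaves $O(m)$ outliers [2, Theorem 3]. Serra Capizzano's Korovkin theory [13] extended multilevel clustering results to continuous generating functions. Serra Capizzano and Tyrtyshnikov [14] showed that the order $m+n$ cannot in general be reduced by two-level circulants.

The assumption on zeros is a serious restriction, because many blurring operators annihilate whole curves of frequencies. Two approaches to zeros have been developed.

- Tyrtyshnikov [16] and Di Benedetto and Serra Capizzano [9] studied preconditioners with unbounded inverses. For T. Chan's approximation, the resulting outlier counts deteriorate with the order of the zeros.
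- Potts and Steidl [12], Chan, Yip and Ng [6], and Chan, Potts and Steidl [3] used sampled values or higher-order kernels. For one-level matrices they obtained bounded numbers of exceptional eigenvalues. The closest of these papers to ours is [3], which treats normal equations. The underlying device is to match the zeros with those of a trigonometric polynomial.

The second approach is much more restrictive in two variables than in one. For instance, the real-analytic function $e^{\cos x}-2-\cos y$ vanishes on a curve on which no nonzero trigonometric polynomial vanishes identically (see §6). We know of no earlier $O(m+n)$ bound for functions of this kind.

We replace factorization by conditions on the distribution function

$$V(t)=\operatorname{meas}\{\theta:|F(\theta)|\le t\}.$$

For continuous $F\not\equiv0$, we prove the following.

1. The Level-2 preconditioner of [2], unchanged, leaves $O(m+n)$ outliers if $V(t)=O(t)$ and $F$ is of class $C^s$, $s>1$, near its zeros (Theorem 3). The case of no zeros contains [2, Theorem 2].
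2. If $F\in C^s$, $s>0$, a modified preconditioner $\tilde C$ satisfies
$$\mathcal N_\epsilon(T\tilde C^{-1})\le \mathrm{const}\cdot(m+n)\,\epsilon^{-1/s}\int|F|^{-1/s}$$
for all $m,n\ge2$. The constant depends only on $s$ and the $C^s$ norm of $F$. This follows from an inequality valid for all continuous $F\not\equiv0$ (Theorem 2), and it gives $O(m+n)$ outliers for all real-analytic $F\not\equiv0$.
3. The condition $V(t)=O(t)$ in the first result is necessary when $m=n$, $F\in C^s$ with $s>1$, and the leading error term of the Fejér means is nonzero at the zeros of $F$ (Theorem 4). Neither the requirement $s>1$ in the first result nor the exponent $1/s$ in the second can be improved by any choice of circulants (Theorem 5).

The main step is an estimate for Hankel operators relative to a weight. It combines the theorem of Adamyan, Arov and Krein [1] with the determinant of a triangular Toeplitz matrix. Splitting an operator and a weight into matching dyadic levels is an idea of Cwikel [8], and our bound resembles his estimate for the number of bound states. Best polynomial approximation was brought into the analysis of circulant preconditioners by Chan and Yeung [5].

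The preconditioners are described in §2 and the upper bounds are proved in §3. Lower bounds follow in §4, regularization in §5, and examples and comments in §6.

## 2 Construction of the Preconditioners

We work with $d\ge1$ levels of sizes $n_1,\dots,n_d\ge2$, and put

$$N=n_1\cdots n_d,\qquad \nu=\min_j n_j.$$

In problem (1) we have $d=2$, $(n_1,n_2)=(m,n)$ and $N/\nu=\max(m,n)$.

Throughout, $F:\mathbb T^d\to\mathbb C^k$ is continuous and not identically zero, with Fourier coefficients $\hat F(\alpha)$. Tori carry normalized Lebesgue measure, and $\|\cdot\|$ is the $L^2$ norm. We identify $\mathbb C^N$ with

$$\mathcal P=\operatorname{span}\{e^{i\alpha\cdot\theta}:0\le\alpha_j<n_j\}.$$

Let $P$ be the orthogonal projection onto $\mathcal P$, applied componentwise. A function $\Phi$ generates the matrix $T_\Phi u=P(\Phi u)$, and $T=T_F$.

Let $\Gamma$ be the grid of the $N$ points $(2\pi a_1/n_1,\dots,2\pi a_d/n_d)$, $0\le a_j<n_j$. For $\omega\in\mathbb T^d$, put

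$$\|g\|_{\Gamma+\omega}^2=\frac1N\sum_{\theta\in\Gamma+\omega}|g(\theta)|^2 .$$

Every $u\in\mathcal P$ satisfies $\|u\|_{\Gamma+\omega}=\|u\|$, and its values on $\Gamma+\omega$ can be prescribed freely. A $d$-level circulant is an operator on $\mathcal P$ that multiplies each value $u(\theta)$, $\theta\in\Gamma$, by an eigenvalue $\lambda(\theta)$.

The *Level-2 preconditioner* $C$ of [2] has eigenvalues $|\sigma F(\theta)|$, where

$$\sigma F(\theta)=\sum_\alpha\prod_{j=1}^d\Big(1-\frac{|\alpha_j|}{n_j}\Big)_+\hat F(\alpha)e^{i\alpha\cdot\theta}$$

is the Fejér mean; see [2, (12), (13) and the proof of Lemma 3].

The *modified Level-2 preconditioner* $\tilde C$ has eigenvalues $|\tilde\sigma F(\theta)|$. Here $\tilde\sigma$ is the de la Vallée Poussin mean, in which the Fejér weights are replaced by

$$v(\alpha)=\prod_{j=1}^d\min\Big\{1,\Big(2-\frac{|\alpha_j|}{r}\Big)_+\Big\},\qquad r=\lfloor\nu/2\rfloor.$$

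This is an instance of the kernel construction of Chan and Yeung [4]. In both preconditioners, any zero eigenvalue is replaced by an arbitrary positive number. Our results hold for every such choice.

**Algorithm 1. Construction of the modified Level-2 preconditioner.** *Given the entries of $T$, this algorithm returns the eigenvalues of $\tilde C$.*

1. For $0\le\gamma_j<n_j$, form $c_\gamma=\sum v(\alpha)\hat F(\alpha)$, summed over all $\alpha$ with $\alpha_j\equiv\gamma_j \pmod{n_j}$ for every $j$.
2. Evaluate $\sum_\gamma c_\gamma e^{i\gamma\cdot\theta}$ on $\Gamma$ by $k$ FFTs.
3. Take the Euclidean norm at each grid point, and replace zeros by positive numbers.

Since $v(\alpha)=0$ unless all $|\alpha_j|<\nu$, only entries of $T$ are needed. As for $C$, the construction costs $O(kN\log N)$ operations and each solve costs $O(N\log N)$.

## 3 Clustering Analysis

The letter $K$ denotes positive constants that depend only on $d$ and may change from line to line. The *degree* of a trigonometric polynomial is its largest degree in any one variable.

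Let $E_r$ be the error of best uniform approximation of $F$ by $\mathbb C^k$-valued trigonometric polynomials of degree at most $r$, and let

$$L(t)=\min\{r\ge0:E_r\le t\},\qquad t>0.$$

The function $L$ is finite and nonincreasing, and it vanishes for $t\ge\|F\|_\infty$. For $\eta>0$ and $\tau\ge0$, define

$$\Psi(\eta,\tau)=\iint_{\tau<t<t'}V(t)\,L(\eta t')\,\frac{dt\,dt'}{t\,t'}
=\int_0^\infty L(\eta t')\int_{\mathbb T^d}\log^+\frac{t'}{\max(|F|,\tau)}\,d\theta\,\frac{dt'}{t'}.\tag{2}$$

The two expressions agree by Fubini's theorem. Note that $\Psi$ is nonincreasing in each variable.

By $C^s$ we mean the Hölder class. For integer $s$ we require only that the derivatives of order $s-1$ be Lipschitz. Jackson's theorem [15] states that $F\in C^s$ implies

$$E_r\le A(r+1)^{-s},\qquad r\ge0,\tag{3}$$

with $A$ bounded by a multiple of the $C^s$ norm. Under (3) we have $L(t)\le(A/t)^{1/s}$. Since $\int_1^\infty x^{-1-1/s}\log x\,dx=s^2$, it follows that

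$$\Psi(\eta,\tau)\le s^2(A/\eta)^{1/s}\int_{\mathbb T^d}\max(|F|,\tau)^{-1/s}.\tag{4}$$

We first treat an arbitrary circulant whose eigenvalues approximate $|F|$ wherever $|F|$ is not too small. The results for particular preconditioners are derived from that case.

### 3.1 General Circulant Preconditioners

We start with one variable, $z=e^{ix}$. Let $H^2$ and $H^\infty$ be the Hardy spaces, and let $P_-$ be the projection onto the negative Fourier modes. We use the following form of the Adamyan–Arov–Krein theorem; see [1] and [11, Chapter 4].

> Let $\varphi\in L^\infty$, and suppose that the Hankel operator $u\mapsto P_-(\varphi u)$ on $H^2$ is compact, with singular values $s_0\ge s_1\ge\cdots$. For each $q\ge0$ there are $\psi\in L^\infty$ and a Blaschke product $B$ of degree at most $q$ such that $B\psi\in H^\infty$ and $\|\varphi-\psi\|_\infty\le s_q$.

**Lemma 1** *Let $w:\mathbb T\to(0,1]$ be measurable and bounded away from zero, and let $r\ge0$ be an integer. There are $g\in L^\infty$ and a finite Blaschke product $B$ such that*

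$$|g|\le2w\ \text{ a.e.},\qquad z^{-r}(1-g)B\in H^\infty,\qquad \deg B\le r\int_{\mathbb T}\log_2\frac1w .$$

**Proof:** For $r=0$, take $g=0$ and $B=1$. For $r\ge1$, let $h$ be the outer function with $|h|=w$. Then $h$ and $1/h$ belong to $H^\infty$, and $\log|h(0)|=\int\log w$. Put $\varphi=z^{-r}/h$.

The Hankel operator of $\varphi$ vanishes on $z^rH^2$. Its nonzero singular values are those of the $r$-by-$r$ lower triangular Toeplitz matrix $T_r(1/h)=T_r(h)^{-1}$. Since $\|T_r(h)\|_2\le1$, all $r$ of them are at least one. Their product is $|h(0)|^{-r}$. Hence the number $q$ of them that exceed 2 satisfies $q\le r\int\log_2(1/w)$.

The theorem above gives $\psi$ and $B$ with $\deg B\le q$, $B\psi\in H^\infty$ and $|\varphi-\psi|\le2$. Set

$$g=z^rh(\varphi-\psi)=1-z^rh\psi .$$

Then $|g|\le2w$ and $z^{-r}(1-g)B=hB\psi\in H^\infty$. □

Next we estimate the part of a product $Gu$ that is lost by truncation, relative to a weight.

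**Lemma 2** *Let $\tau>0$ and $t_l=2^l\tau$, and let $\rho\ge\tau$ be bounded and measurable on $\mathbb T$. Let $G=\sum_{l\ge0}G_l$ be a finite sum of $\mathbb C^k$-valued trigonometric polynomials with $\deg G_l\le r_l$ and $\|G_l\|_\infty\le at_l$. Let $\Pi_n$ be the projection onto $\operatorname{span}\{1,\dots,z^{n-1}\}$. Then*

$$\|(I-\Pi_n)(Gu)\|\le12a\|\rho u\|$$

*for all $u$ in a subspace of that span of codimension at most*

$$4\sum_l r_l\int_{\mathbb T}\log_2^+(t_l/\rho).$$

**Proof:** Apply Lemma 1 with $r=r_l$ and $w=\min(1,\rho^2/t_l^2)$, obtaining $g_l$ and $B_l$. The product $B=\prod_lB_l$ has degree at most $2\sum_lr_l\int\log_2^+(t_l/\rho)$.

If $u\in BH^2$, then

$$G_l(1-g_l)u=(z^{r_l}G_l)\cdot\big(z^{-r_l}(1-g_l)B_l\big)\cdot(u/B_l)$$

has all its components in $H^2$. Therefore $P_-(Gu)=P_-\big(\sum_lG_lg_lu\big)$. Almost everywhere,

$$\Big|\sum_lG_lg_l\Big|\le2a\sum_l\min\Big(t_l,\frac{\rho^2}{t_l}\Big)\le8a\rho,$$

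because the terms with $t_l\le\rho$ and those with $t_l>\rho$ each sum to at most $2\rho$. Thus $\|P_-(Gu)\|\le8a\|\rho u\|$.

Now put $u^\sharp=z^{n-1}\bar u$. The part of $Gu$ in the modes $n,n+1,\dots$ has the same norm as $P_-(\bar Gu^\sharp)$. By the same argument applied to $\bar G$, this norm is at most $8a\|\rho u\|$ if $u^\sharp\in BH^2$.

Each of the conditions $u\in BH^2$ and $u^\sharp\in BH^2$ defines a complex subspace of codimension at most $\deg B$. The two lost parts are orthogonal, and $8\sqrt2<12$. □

In several variables, the subspace in Lemma 2 changes from one coordinate line to another. An exact quadrature rule lets us use only $O(N/\nu)$ lines.

**Lemma 3** *Let $0<\eta\le1/2$, $\tau>0$ and $L(\eta\tau)\le\nu$. There are a trigonometric polynomial $G$ of degree at most $\nu$ with $\|F-G\|_\infty\le2\eta\tau$, and a subspace $X\subset\mathcal P$ of codimension*

$$D\le K\frac N\nu\Psi(\eta,\tau),\tag{5}$$

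*such that, with $Q(u)=\|Gu\|+\tau\|u\|$,*

$$\|(I-P)(Gu)\|\le K\eta\,Q(u),\qquad u\in X.\tag{6}$$

**Proof:** Put $t_l=2^l\tau$ and $r_l=L(2\eta t_l)$. Choose polynomials $p_l$ of degree at most $r_l$ with $\|F-p_l\|_\infty\le2\eta t_l$, taking $p_l=0$ for large $l$. Set $G=p_0$ and $G_l=p_l-p_{l+1}$. Then

$$G=\sum_lG_l,\qquad \deg G_l\le r_l\le\nu,\qquad \|G_l\|_\infty\le6\eta t_l.$$

Let $\rho=\max(|F|,\tau)$. Since $2\eta\le1$,

$$\rho\le|G|+\tau.\tag{7}$$

For $t_l\le t'\le2t_l$ we have $L(\eta t')\ge r_l$. Hence (2) gives

$$\sum_lr_l\int_{\mathbb T^d}\log^+(t_l/\rho)\le\Psi(\eta,\tau)/\log2.\tag{8}$$

Fix $j$, write $x=\theta_j$, and let $y$ denote the other variables. Let $P_j$ retain the Fourier modes with $0\le\alpha_j<n_j$. For each $y$, apply Lemma 2 to $G(\cdot,y)$ and $\rho(\cdot,y)$, and call the resulting codimension bound $D_j(y)$. By (8), the mean of $D_j$ is at most $K\Psi(\eta,\tau)$.

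Take an equispaced grid in $y$ with $3n_i$ points in each direction $i\ne j$. It has $3^{d-1}N/n_j$ points. By averaging over translations, we find a translate $\Delta$ with

$$\sum_{y\in\Delta}D_j(y)\le K(N/\nu)\Psi(\eta,\tau).$$

Let $X_j$ consist of those $u\in\mathcal P$ for which $u(\cdot,y)$ lies in the subspace of Lemma 2 for every $y\in\Delta$. Its codimension is at most the last sum. For $u\in X_j$ and $y\in\Delta$, (7) gives

$$\int|(I-P_j)(Gu)|^2dx\le K\eta^2\int\big(|Gu|^2+\tau^2|u|^2\big)dx.$$

Both sides are trigonometric polynomials in $y$, of degree at most $n_i-1+2\nu<3n_i$ in $\theta_i$. Their means over $\Delta$ therefore equal their integrals. Thus $\|(I-P_j)(Gu)\|\le K\eta Q(u)$.

Finally, take $X=\bigcap_jX_j$ and use $\|(I-P)g\|^2\le\sum_j\|(I-P_j)g\|^2$. □

On this one subspace we can compare $T$ with the samples of $F$ on every translate of $\Gamma$. For later use we allow a small relative perturbation of $F$.

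**Lemma 4** *There are $K_0>0$ and $\eta_0\in(0,1/2]$, depending only on $d$, with $K_0\eta_0\le1/10$ and the following property. In Lemma 3 let $\eta\le\eta_0$, and let $\Phi$ be continuous with $|\Phi-F|\le\eta|F|$. Then, for all $u\in X$ and $\omega\in\mathbb T^d$,*

$$Q(u)\le2\big(\|T_\Phi u\|+\tau\|u\|\big),\tag{9}$$

$$\big|\,\|T_\Phi u\|-\|Fu\|_{\Gamma+\omega}\big|\le K_0\eta\big(\|T_\Phi u\|+\tau\|u\|\big).\tag{10}$$

**Proof:** By (7), $|\Phi-G|\le3\eta(|G|+\tau)$. Hence

$$\|T_\Phi u-P(Gu)\|\le3\eta Q(u).\tag{11}$$

The Fourier modes of $Gu$ satisfy $-n_j\le\alpha_j<2n_j$. At most $3^d$ of them lie in any residue class modulo $(n_1,\dots,n_d)$. Consequently

$$\|(I-P)(Gu)\|_{\Gamma+\omega}\le3^{d/2}\|(I-P)(Gu)\|.$$

Moreover, $\|P(Gu)\|_{\Gamma+\omega}=\|P(Gu)\|$ and $\|(F-G)u\|_{\Gamma+\omega}\le2\eta\tau\|u\|$.

Together with (6), these facts show that each of $\|T_\Phi u\|$, $\|Gu\|$ and $\|Fu\|_{\Gamma+\omega}$ differs from $\|P(Gu)\|$ by at most $K\eta Q(u)$. In particular,

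$$Q(u)\le\|T_\Phi u\|+\tau\|u\|+2K\eta Q(u).$$

For small $\eta_0$ this gives (9), and (10) follows. □

The grid $\Gamma$ might contain unusually many points at which $F$ is small. The freedom to vary $\omega$ controls their number.

**Corollary 1** *In Lemma 3 let $\eta\le\eta_0$. Let $M(t)$ be the number of points of $\Gamma$ at which $|F|\le t$. For $t\ge\tau$,*

$$M(t)\le NV(2t)+D,\qquad NV(t)\le M(2t)+D.$$

**Proof:** Let $M_\omega(t)$ be the corresponding count for $\Gamma+\omega$. We claim that

$$M_\omega(t)\le M_{\omega'}(2t)+D\qquad\text{for all }\omega,\omega'.$$

Otherwise, a dimension count gives a nonzero $u\in X$ that vanishes at the points of $\Gamma+\omega$ where $|F|>t$, and at the points of $\Gamma+\omega'$ where $|F|\le2t$. The first property gives $\|Fu\|_{\Gamma+\omega}\le t\|u\|$. By (10) with $\Phi=F$,

$$\|Tu\|\le\tfrac{11}9\,t\|u\|.\tag{12}$$

A second use of (10) gives $\|Fu\|_{\Gamma+\omega'}\le\frac{13}{9}t\|u\|$. The second property, however, gives $\|Fu\|_{\Gamma+\omega'}\ge2t\|u\|$. This contradiction proves the claim.

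The mean of $M_\omega(t)$ over $\omega$ is $NV(t)$. Set one of $\omega,\omega'$ equal to zero and average over the other. □

We can now prove the general estimate.

**Theorem 1** *There is $c\in(0,\eta_0]$, depending only on $d$, with the following property. Let $0<\epsilon<1$, $\eta=c\epsilon$, $\tau>0$ and $L(\eta\tau)\le\nu$. Let $S$ be a nonsingular $d$-level circulant whose eigenvalues satisfy*

$$\big||\lambda(\theta)|-|F(\theta)|\big|\le\eta|F(\theta)|\quad\text{whenever }\theta\in\Gamma\text{ and }|F(\theta)|>\tau.\tag{13}$$

*Then, for every continuous $\Phi$ with $|\Phi-F|\le\eta|F|$, and in particular for $\Phi=F$,*

$$\mathcal N_\epsilon(T_\Phi S^{-1})\le K\Big[\frac N\nu\Psi(\eta,\tau)+NV(2\tau)\Big].$$

**Proof:** Let $Y$ consist of those $u\in X$ that vanish at the points of $\Gamma$ where $|F|\le\tau$. By Corollary 1,

$$\operatorname{codim}Y\le2D+NV(2\tau).$$

For nonzero $u\in Y$, put $a=\|Fu\|_\Gamma$. Then $a\ge\tau\|u\|>0$, so (10) and (13) give

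$$\big|\|T_\Phi u\|-a\big|\le K_0\eta(\|T_\Phi u\|+a),\qquad \big|\|Su\|-a\big|\le\eta a.\tag{14}$$

If $c$ is small enough, it follows that $1-\epsilon<\|T_\Phi u\|/\|Su\|<1+\epsilon$. By the minimax principle, $T_\Phi S^{-1}$ has at most $\operatorname{codim}Y$ singular values on each side of this interval. Now use (5). □

### 3.2 Modified Level-2 Preconditioners

For $\tilde C$, the second term in Theorem 1 can be absorbed in the first.

**Theorem 2** *There is $c'>0$, depending only on $d$, such that for every continuous $F\not\equiv0$, all $n_j\ge2$ and all $0<\epsilon<1$,*

$$\mathcal N_\epsilon(T\tilde C^{-1})\le K\frac N\nu\,\Psi(c'\epsilon,0).$$

**Proof:** Let $r=\lfloor\nu/2\rfloor$, $\eta=c\epsilon$ and $\beta=3^d+1$. Set $c'=c/(8\beta)$.

In each variable, $\tilde\sigma$ is twice the Fejér mean of order $2r$ minus that of order $r$. It therefore has norm at most $3^d$ in the uniform norm. It also reproduces polynomials of degree at most $r$. Hence

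$$\|F-\tilde\sigma F\|_\infty\le\beta E_r.$$

Suppose first that $E_r>0$, and take $\tau=\beta E_r/\eta$. Then $L(\eta\tau)\le r$ and $\tilde C$ satisfies (13), so Theorem 1 applies. For $t'<8\tau$ we have $c'\epsilon t'<E_r$, and thus $L(c'\epsilon t')\ge r+1>\nu/2$. Restricting (2) to $2\tau<t<t'<8\tau$, we obtain

$$\Psi(c'\epsilon,0)\ge\frac{(\log4)^2}{4}\,\nu\,V(2\tau).$$

Since also $\Psi(\eta,\tau)\le\Psi(c'\epsilon,0)$, the result follows.

If $E_r=0$, then $\tilde\sigma F=F$ and Theorem 1 applies for every $\tau>0$. In this case $F$ is a nonzero trigonometric polynomial, so $V(2\tau)\to0$ as $\tau\to0$. □

**Corollary 2** *If $F$ satisfies (3) for some $s>0$, then*

$$\mathcal N_\epsilon(T\tilde C^{-1})\le Ks^2\Big(\frac{A}{c'\epsilon}\Big)^{1/s}\frac N\nu\int_{\mathbb T^d}|F|^{-1/s}.\tag{15}$$

*In particular, there are $O(N/\nu)$ outliers for each fixed $\epsilon$ if $F\in C^\infty$ and $|F|^{-p}$ is integrable for some $p>0$. This includes every real-analytic $F\not\equiv0$.*

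**Proof:** Inequality (15) follows from Theorem 2 and (4). For $F\in C^\infty$, take $s=1/p$.

If $F$ is real-analytic, choose a real or imaginary part $g\not\equiv0$ of one of its components. Near any point, after a linear change of variables, the Weierstrass preparation theorem writes $g$ as a nonvanishing factor times a monic polynomial of some degree $q$ in one variable. If $pq<1$, factoring this polynomial and applying Hölder's inequality shows that $|g|^{-p}$ is locally integrable. By compactness, one $p>0$ works on all of $\mathbb T^d$. □

### 3.3 Level-2 Preconditioners

The Fejér means are less accurate, so the term $NV(2\tau)$ now matters. We recall the classical estimate.

**Lemma 5** *Let $g\in C^s$ with $1<s\le2$. Then $\|\sigma g-g\|_\infty\le K\|g\|_{C^s}/((s-1)\nu)$. The same holds if the Fejér mean is taken in only some of the variables.*

**Proof:** The Fejér kernel of order $n$ is even and nonnegative, has mean one, and is at most $\pi^2/(nx^2)$ for $|x|\le\pi$. The second difference of $g$ with step $x$ is at most $K\|g\|_{C^s}|x|^s$. Integration gives the assertion in one variable. The means in the separate variables are contractions, so their errors add. □

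The next theorem extends the main result of [2] without changing the preconditioner.

**Theorem 3** *Let $F$ be continuous, and of class $C^s$ for some $s>1$ on a neighborhood of its zero set $Z$. Suppose that $V(t)=O(t)$ as $t\to0$. Then, for each $0<\epsilon<1$,*

$$\mathcal N_\epsilon(TC^{-1})=O(N/\nu).$$

*For $d=2$, at most $O(m)+O(n)$ singular values of $TC^{-1}$ are therefore outliers.*

**Proof:** We may assume that $s\le2$. We may also assume that $\nu$ is large, since $\mathcal N_\epsilon\le N$. Put $\eta=c\epsilon$.

We first replace $F$ by a function that is smooth everywhere. Choose a smooth $\chi$ with $0\le\chi\le1$ such that $\chi F\in C^s$ and $\chi=1$ on an open set $U\supset Z$. If $Z$ is empty, take $\chi=0$ and $U$ empty. Outside $U$, the function $|F|$ has a positive lower bound. Hence a trigonometric polynomial $p$ close enough to $F$ gives

$$F_0=\chi F+(1-\chi)p\in C^s,\qquad |F-F_0|\le\tfrac\eta4|F|\le\tfrac\eta3|F_0|.$$

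Let $V_0$, $L_0$ and $\Psi_0$ refer to $F_0$. Then $V_0(t)\le V(2t)=O(t)$. Since $s>1$, the function $|F_0|^{-1/s}$ is integrable, and (4) shows that $\Psi_0(\eta,0)<\infty$.

Next we estimate the Fejér error. Let $Z'\subset U$ be a compact neighborhood of $Z$. The function $(1-\chi)F$ vanishes on $U$, and the mass of the Fejér kernel outside a fixed neighborhood of the origin is $O(1/\nu)$. Together with Lemma 5 for $\chi F$, this gives a constant $A_1>0$ such that

$$|\sigma F-F|\le A_1/\nu\quad\text{on }Z'.$$

Outside $Z'$, the function $|F|$ is bounded below, and $\sigma F\to F$ uniformly. Thus $|\sigma F-F|\le\frac\eta4|F|$ there for large $\nu$. With $\tau=2A_1/(\eta\nu)$, we conclude that

$$|\sigma F-F_0|\le\eta\max(|F_0|,\tau)\quad\text{on }\mathbb T^d.\tag{16}$$

Hence $C$ satisfies (13) with $F_0$ in place of $F$. By (3) and $s>1$, we also have $L_0(\eta\tau)\le\nu$ for large $\nu$. Theorem 1, applied to $F_0$ with $\Phi=F$, gives

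$$\mathcal N_\epsilon(TC^{-1})\le K\Big[\frac N\nu\Psi_0(\eta,0)+NV_0(2\tau)\Big]=O(N/\nu).\qquad\square$$

Under the hypotheses of [2, Theorem 2], $F$ is continuous and $Z$ is empty. The other two conditions of Theorem 3 then hold trivially.

### 3.4 Level-1 Preconditioners

Let $d=2$. The Level-1 preconditioner $R$ of [2] satisfies $R^*R=c_1(T)^*c_1(T)$, where $c_1$ replaces each Toeplitz block of order $n$ by its T. Chan circulant.

**Corollary 3** *Under the hypotheses of Theorem 3, $\mathcal N_\epsilon(TR^{-1})=O(m+n)$ for those sizes at which $R$ is nonsingular.*

**Proof:** Let $\sigma'$ be the Fejér mean in the second variable. Let $\|\cdot\|_*$ be the $L^2$ norm formed with the integral in the first variable and the $n$-point grid mean in the second. Diagonalizing the circulant blocks gives

$$\|Ru\|=\|P_1((\sigma'F)u)\|_*.$$

Take $F_0$, $\eta$ and $\tau$ as in the preceding proof. The argument for (16) applies equally to $\sigma'$. Let $G$, $Q$ and $Y$ be constructed from $F_0$. By (7) and (16),

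$$|\sigma'F-G|\le3\eta(|G|+\tau).$$

As in Lemma 4, $\|g\|_*\le\sqrt3\|g\|$ if the modes of $g$ satisfy $-n\le\alpha_2<2n$, and $\|g\|_*=\|g\|$ if they satisfy $0\le\alpha_2<n$. Since $P_1(Gu)-P(Gu)=P_1(I-P)(Gu)$, inequality (6) yields

$$\big|\|Ru\|-\|P(Gu)\|\big|\le K\eta Q(u),\qquad u\in Y.$$

On $Y$, (14) gives $\tau\|u\|\le\|F_0u\|_\Gamma\le2\|Tu\|$. By (9) and (11), therefore,

$$\big|\|Ru\|-\|Tu\|\big|\le K\eta\|Tu\|.$$

We may take $\eta$ as small as we wish, and $\operatorname{codim}Y=O(m+n)$ for each fixed $\eta$. The minimax principle completes the proof. □

When $n=O(m)$ and $R$ is nonsingular, this gives the $O(m)$ bound of [2, Theorem 3] without a positive generating function.

## 4 Sharpness of the Conditions

We first consider the measure condition in Theorem 3. Let $n_1=\dots=n_d=\nu$, and let $F\in C^s$ on all of $\mathbb T^d$, with $s>1$. Then the uniform limit

$$\Lambda F=\lim_{\nu\to\infty}\nu(F-\sigma F)$$

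exists, and its Fourier coefficients are $(|\alpha_1|+\dots+|\alpha_d|)\hat F(\alpha)$. This is immediate for trigonometric polynomials. It extends to $F$ by Lemma 5, because such polynomials approximate $F$ in $C^{s'}$ for $1<s'<\min(s,2)$.

**Theorem 4** *Let all $n_j=\nu$ and $F\in C^s$ with $s>1$. Suppose that $\Lambda F\ne0$ at every zero of $F$.*

*(i) $\mathcal N_{1/2}(TC^{-1})=O(\nu^{d-1})$ if and only if $V(t)=O(t)$.*

*(ii) If $V(t)=\Theta(t^\gamma)$ as $t\to0$, with $0<\gamma<1$, then $\mathcal N_\epsilon(TC^{-1})=\Theta(\nu^{d-\gamma})$ for each $0<\epsilon\le1/2$.*

**Proof:** Constants $K_F$ may depend on $F$, $s$ and $d$. Put

$$J(\tau)=\int_{\mathbb T^d}\max(|F|,\tau)^{-1/s}=\frac1s\int_\tau^\infty V(t)\,t^{-1-1/s}\,dt.$$

By compactness there is $a>0$ such that $|\Lambda F|\ge8a$ wherever $|F|$ is sufficiently small. Let $\tau=a/\nu$. For large $\nu$ we have $L(\eta_0\tau)\le\nu$, and

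$$|\sigma F|\ge7\tau-2\tau=5\tau\quad\text{wherever }|F|\le2\tau.$$

Take $X$ from Lemma 3 with $\eta=\eta_0$. Consider those $u\in X$ that vanish at all points of $\Gamma$ where $|F|>2\tau$. By Corollary 1, they form a space of dimension at least $NV(\tau)-2D$. As in (12), they satisfy

$$\|Tu\|\le\tfrac{22}9\tau\|u\|\le\tfrac12\|Cu\|.$$

Using (4) and (5), we obtain, for all $\nu$ beyond some $\nu_0$,

$$\mathcal N_{1/2}(TC^{-1})\ge\nu^dV(a/\nu)-K_F\,\nu^{d-1}J(a/\nu).\tag{17}$$

Sufficiency in (i) is Theorem 3. For necessity, put $W_\nu=\max_{\nu_0\le j\le\nu}jV(a/j)$. The assumed outlier bound, (17) and the monotonicity of $J$ give

$$W_\nu\le K_F\big(1+J(a/\nu)\big).$$

By the monotonicity of $V$, we have $V(t)\le2W_\nu t/a$ for $a/\nu\le t\le a/\nu_0$. Hence, for $0<\delta\le a/\nu_0$,

$$J(a/\nu)\le\delta^{-1/s}+\frac{2\delta^{1-1/s}}{a(s-1)}\,W_\nu.$$

For a sufficiently small fixed $\delta$, these two inequalities show that $W_\nu$ is bounded. Thus $V(t)=O(t)$.

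In (ii), the inequalities $1/s<1$ and $\gamma<1$ imply $J(\tau)=o(\tau^{\gamma-1})$. The lower bound therefore follows from (17). The upper bound follows from Theorem 1, Lemma 5 and (4), with $\tau$ a sufficiently large multiple of $1/\nu$. □

The remaining restrictions apply to all circulant preconditioners. For $s>0$, define

$$f_s(x)=(1-e^{ix})^s\,e^{-ix/2},\qquad 0\le x<2\pi,$$

using the principal power, and extend it periodically. On each side of its zero, $f_s$ is $|x|^s$ times a smooth nonvanishing function. Thus $f_s\in C^s$ and $V(t)=\Theta(t^{1/s})$. In particular, $|f_s|^{-p}$ is integrable for every $p<1/s$.

**Theorem 5** *Let $k=1$, $F(\theta)=f_s(\theta_1)$ and all $n_j=\nu$. For every $0<\epsilon<1$ and every sequence of nonsingular $d$-level circulants $S_\nu$,*

$$\mathcal N_\epsilon(TS_\nu^{-1})/\nu^{d-1}\to\infty.$$

**Proof:** Write $f_s=\varphi h$, where $h=(1-z)^s$ is outer and $\varphi=e^{-ix/2}$ is unimodular. Direct integration shows that the Hankel operator of $\varphi$ has the matrix

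$$\frac{i}{\pi}\Big(\frac1{j+l+1/2}\Big)_{j,l\ge0}.$$

Apart from the factor $i/\pi$, this is a Hilbert–Schmidt perturbation of the Hilbert matrix $(1/(j+l+1))$, whose spectrum on $\ell^2$ is $[0,\pi]$ by Magnus [10]. The Hankel operator therefore has essential norm one.

Fix an integer $q\ge1$, and choose $\delta>0$ with $\delta(1+\epsilon)<(1-\delta)(1-\epsilon)$. There is a $q$-dimensional subspace of $H^2$ whose nonzero elements $g$ satisfy $\|(I-P_-)(\varphi g)\|<\delta\|g\|$. This property survives a small perturbation of a basis. Since $h$ is outer, its polynomial multiples are dense in $H^2$. We thus obtain a $q$-dimensional space $U_1$ of polynomials in $z$ with

$$\|(I-P_-)(f_su)\|\le\delta\|f_su\|,\qquad u\in U_1.$$

For large $\nu$, let $U\subset\mathcal P$ be the tensor product of $U_1$ with the full polynomial space in the other variables. It has dimension $q\nu^{d-1}$. For $u\in U$, put $u'=e^{i\lfloor\nu/2\rfloor\theta_1}u$, which also lies in $\mathcal P$. Then, for large $\nu$,

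$$\|Tu\|\le\delta\|Fu\|,\qquad \|Tu'\|\ge(1-\delta)\|Fu\|,\qquad \|S_\nu u'\|=\|S_\nu u\|.$$

The second relation holds because Fourier partial sums converge uniformly on the unit sphere of the finite-dimensional space $f_sU_1$. The third holds because $|u'|=|u|$ on $\Gamma$.

If there were fewer than $\dim U$ outliers, some nonzero $u\in U$ would satisfy both

$$\|Tu\|\ge(1-\epsilon)\|S_\nu u\|\quad\text{and}\quad\|Tu'\|\le(1+\epsilon)\|S_\nu u'\|.$$

This would give $(1-\delta)(1-\epsilon)\le\delta(1+\epsilon)$, contrary to the choice of $\delta$. Hence there are at least $q\nu^{d-1}$ outliers for large $\nu$, and $q$ was arbitrary. □

It follows that integrability of $|F|^{-1/s}$ in Corollary 2 cannot be replaced by integrability of $|F|^{-p}$ for all $p<1/s$. The case $s=1$ shows that Theorem 3 fails for Lipschitz functions.

## 5 Preconditioned Regularized Least Squares

Tikhonov regularization by the identity replaces $T$ with

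$$T_\mu=\begin{bmatrix}T\\ \mu I\end{bmatrix},$$

which is generated by $F_\mu=(F,\mu)$. For absolutely summable generating sequences, the theorem of [2] applies to each fixed $\mu>0$. Its proof, however, uses a bound on the inverse of the preconditioner, and this bound deteriorates as $\mu\to0$ when $F$ has zeros. Our estimates do not use such a bound. Let $C_\mu$ and $\tilde C_\mu$ be the preconditioners formed from $T_\mu$.

**Corollary 4** *The bound of Theorem 2, with $\Psi$ computed from $F$, holds for $T_\mu\tilde C_\mu^{-1}$ for all $\mu\ge0$. If $F$ satisfies (3), then*

$$\mathcal N_\epsilon(T_\mu\tilde C_\mu^{-1})\le Ks^2\Big(\frac A{c'\epsilon}\Big)^{1/s}\frac N\nu\int_{\mathbb T^d}(|F|^2+\mu^2)^{-1/(2s)}.$$

*If $F$ satisfies the hypotheses of Theorem 3, then $\mathcal N_\epsilon(T_\mu C_\mu^{-1})=O(N/\nu)$ uniformly in $\mu\ge0$.*

**Proof:** Appending a constant component leaves $E_r$ and $L$ unchanged and does not increase $V$. The first two assertions therefore follow from Theorem 2 and Corollary 2.

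For the last assertion, repeat the final step of the proof of Theorem 3 with $(F_0,\mu)$, $\Phi=(F,\mu)$ and the same $\tau$. Since $\sigma$ reproduces constants, all approximation errors are unchanged, while $|(F_0,\mu)|\ge|F_0|$. □

## 6 Examples and Final Comments

In both examples, $k=1$, $d=2$ and $m=n$.

**Example 1:** Let $F=e^{\cos x}-2-\cos y$. Its gradient is nonzero on its zero curve, so $V(t)=O(t)$. Both $C$ and $\tilde C$ leave $O(n)$ outliers.

These zeros cannot be removed by a polynomial factor. Suppose that a nonzero trigonometric polynomial $p$ vanished on the curve. The product of the four functions $p(\pm x,\pm y)$ would be a nonzero polynomial in $\cos x$ and $\cos y$ vanishing there. The exponential would then be an algebraic function, which is false.

**Example 2:** Let $F=(2-\cos x-\cos y)^q$, with $q$ a positive integer. Then $V(t)=\Theta(t^{1/q})$. The Fejér kernel equals $(1-\cos nx)/(n(1-\cos x))$, and so

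$$\Lambda F(0,0)=-2\int_{\mathbb T}(1-\cos x)^{q-1}\ne0.$$

Theorem 4 therefore applies.

Table 1 collects these results, together with the case $s=1$ of Theorem 5.

| Generating function | Level-2 | Modified Level-2 |
|---|---|---|
| $e^{\cos x}-2-\cos y$ | $O(n)$ | $O(n)$ |
| $2-\cos x-\cos y$ | $O(n)$ | $O(n)$ |
| $(2-\cos x-\cos y)^q$, $q\ge2$ | $\Theta(n^{2-1/q})$ | $O(n)$ |
| $\lvert\sin(x/2)\rvert$ | not $O(n)$ | not $O(n)$ |

Table 1. Proved outlier counts for fixed $0<\epsilon\le1/2$.

Our theorems count outliers but do not bound the smallest of them. Indeed, their hypotheses allow $T$ to be rank deficient, and we make no claim about iteration counts. Two questions remain open here. One is whether the Level-1 bound in Corollary 3 can be reduced to $O(m)$ when $n$ is much larger than $m$. The other is to find a condition on an individual continuous $F$ that is both necessary and sufficient for $O(N/\nu)$ outliers when $d\ge2$.
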